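\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
{\huge\textbf{Graphical Distances, Minors \& Inertia}}

\vspace{0.6cm}
\textbf{Abstract}

\vspace{0.1cm}
The distance matrix of a weighted tree, or of a weighted unicyclic graph whose cycle is a triangle, has inertia $(1,0,n-1)$. For every connected graph, we determine to within a constant factor how many of these $n-1$ negative eigenvalues a weighting can lose. We also show that the number of positive eigenvalues a weighting can produce is governed, up to a polynomial, by six explicit families of minors. For graphs with no $K_{2,3}$ minor we compute the inertia of every weighting exactly.
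\end{center}

\vspace{0.3cm}
\noindent\textbf{Keywords/phrases:} bonds, distance matrices of graphs, graph minors, inertia, negative type, unipositive matrices, weighted graphs

\section{Introduction}

Throughout, $G$ is a connected simple graph with $n\ge2$ vertices, and a \emph{weighting} gives each edge a positive real length. We write $d(u,v)$ for the length of a shortest $u$--$v$ path and $D=[d(u,v)]$ for the \emph{distance matrix}. Its \emph{inertia} $(n_+(D),n_0(D),n_-(D))$ counts its positive, zero and negative eigenvalues. Since $D$ is nonzero and has trace zero, $n_+(D)\geq1$.

\begin{defn}
Taking maxima over all weightings of $G$, put
\[
p(G)=\max n_+(D),\qquad s(G)=\max\bigl(n-1-n_-(D)\bigr).
\]
In the terminology of \cite{CJMY}, $G$ is \textbf{universally weakly unipositive} if $p(G)=1$, and \textbf{universally strongly unipositive} if $s(G)=0$.
\end{defn}

The inertia of unweighted trees is due to Graham and Pollak \cite{GP}, that of weighted trees and unweighted unicyclic graphs to Bapat, Kirkland and Neumann \cite{BKN}, and that of unweighted cacti to Zhang and Godsil \cite{ZG}. Our starting point is the main theorem of Cheng, Johnson, McInnis and Yee \cite{CJMY}: if $G$ is unicyclic and its cycle is a triangle, then $s(G)=0$. For a single cycle with any weights, the singular case can be recognized from the work of Hjorth, Lison\v{e}k, Markvorsen and Thomassen \cite{HLMT} on spheres.

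Cheng, McInnis and Yee \cite{CMY} proved that $p$ is minor-monotone, and that $p(G)=1$ exactly when $G$ has no $K_{2,3}$ minor. The corresponding statement for $\ell_1$-embeddings is in \cite{GNRS}, and a version for metric graphs is in \cite{CHLT}. It is conjectured in \cite{CMY} that $p(G)\le k$ exactly when $G$ has no $K_{2,3,\dots,3}$ minor with $k$ threes. This would force $n_+(D)\le(n+1)/3$, so its failure for some $k$ can already be read off from examples of Azarija \cite{Az} or Gomi \cite{Go}. To our knowledge, no description of the graphs with bounded $p$ or bounded $s$ has been given.

We describe both. The first two results below apply to all connected graphs.
\begin{enumerate}
\item Let $b(G)=\sum_B\max(|B|-3,0)$, where $B$ runs over the blocks of $G$ and $|B|$ is the number of vertices. Then $b(G)/1362\le s(G)\le b(G)$ (Theorem~\ref{strong}). The theorem of \cite{CJMY} is part of the case $b(G)=0$.
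\item Let $\mathcal O_t$ consist of $K_{2,t}$, a theta graph, a necklace of $4$-cycles, and three arrangements of $t$ copies of $K_{2,3}$ (Definition~\ref{obs}). If $G$ has a minor in $\mathcal O_t$, then $p(G)\ge\lfloor t/3\rfloor$. If it has none, then $p(G)\le t^{C}$ for an absolute constant $C$ (Theorem~\ref{weak}). This replaces the conjecture of \cite{CMY}, which fails for every $k\geq2$, even for planar graphs.
\item If $G$ has no $K_{2,3}$ minor, the inertia of each weighting is given by a combinatorial formula (Theorem~\ref{exact}).
\end{enumerate}
We have not optimized the constants.

\begin{rem}
Zero weights are allowed in \cite{CMY}. By continuity this does not change $p(G)$. For $s(G)$ it is essential that weights be positive.
\end{rem}

\section{Inertia using Bonds}

The congruences of \cite{CJMY} subtract the row and column of a vertex from those of a neighbor. In this section we make the same change of basis along a suitable set of edges in an arbitrary graph, and obtain a diagonally dominant matrix. We use the following form of a standard theorem.

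\begin{thm}\textbf{(Sylvester's Law of Inertia)}
Let $A$ be a real symmetric $n\times n$ matrix. The largest dimension of a subspace on which $x^TAx$ is positive definite is $n_+(A)$. The largest dimension of a subspace on which it is nonnegative is $n-n_-(A)$.
\end{thm}

Write $Q(x,y)=x^TDy$ and $Q(x)=Q(x,x)$, and let $\chi_v$ be the unit vector of the vertex $v$. For a subgraph or vertex set $H$, let $\Pi(H)$ be the space of vectors supported on $H$ with coordinate sum zero. Over all weightings, let $q(G)$ be the largest dimension of a subspace of $\Pi(G)$ on which $Q$ is positive definite, and let $r(G)$ be the largest dimension of one on which $Q\ge0$. Both are $0$ for a single vertex. As $\Pi(G)$ is a hyperplane,
\begin{equation}\label{compare}
q(G)\le p(G)\le q(G)+1,\qquad r(G)-1\le s(G)\le r(G),\qquad q(G)\le r(G).
\end{equation}

The reduction to blocks is standard and goes back to \cite{GHH}.

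\begin{lmm}\label{blocks}
For every weighting, $\Pi(G)$ is the $Q$-orthogonal direct sum of the spaces $\Pi(B)$ over the blocks $B$. If $x\in\Pi(B)$ and $Dx$ vanishes on $B$, then $Dx=0$. Both $q$ and $r$ are additive over blocks.
\end{lmm}

\begin{proof}
The spaces $\Pi(B)$ span $\Pi(G)$, and their dimensions sum to $n-1$. All paths from a vertex $z$ to $B$ first meet $B$ at the same vertex $c$, so $d(z,u)=d(z,c)+d(c,u)$ for $u\in B$. Thus $(Dx)_z=(Dx)_c$ for $x\in\Pi(B)$, which gives the second claim. All vertices of another block have the same $c$, which gives orthogonality. Finally, distances within a block depend only on the weights in that block.
\end{proof}

\begin{defn}
A \textbf{bond} is the set of edges joining the two sides of a partition of $V(G)$ into two nonempty connected sets. A set $F\subseteq E(G)$ is \textbf{thin} if every bond contains at most two edges of $F$. We write $c(F)$ for the number of components of $(V(G),F)$.
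\end{defn}

Orient the edges in any way. For $e=uv$ put $x_e=\chi_u-\chi_v$, and set $M_{ef}=-\frac12Q(x_e,x_f)$. In particular $M_{ee}=d(u,v)$.

\begin{thm}\label{thin}
If $F$ is thin, then for every weighting and every $e\in F$,
\[
\sum_{f\in F\setminus\{e\}}|M_{ef}|\le M_{ee}.
\]
Consequently $q(G)\le c(F)-1$ and $p(G)\le c(F)$.
\end{thm}

\begin{proof}
Let $e=uv$, $\ell=d(u,v)$ and $g(z)=\frac12\bigl(d(z,v)-d(z,u)\bigr)$. Then $g$ takes values between $g(v)=-\ell/2$ and $g(u)=\ell/2$, and $M_{ef}=g(y)-g(z)$ for $f=yz$.

If $z'$ is on a shortest path from $z$ to $u$, then $d(z',u)=d(z,u)-d(z,z')$ and $d(z',v)\ge d(z,v)-d(z,z')$. Hence $g(z')\ge g(z)$. Symmetrically, $g$ does not increase along a shortest path to $v$. So for $|\theta|<\ell/2$ the sets $\{g>\theta\}$ and $\{g\le\theta\}$ are connected, and they define a bond containing $e$. This bond contains at most one other edge of $F$. An edge $f$ belongs to it for an interval of values of $\theta$ of length $|M_{ef}|$. Integrating over $\theta$ proves the inequality.

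The matrix $[M_{ef}]_{e,f\in F}$ is therefore positive semidefinite. So $Q\le0$ on the span of the $x_e$ with $e\in F$, which has codimension $c(F)-1$ in $\Pi(G)$.
\end{proof}

\begin{rem}\label{outer}
The outer cycle of a $2$-connected outerplanar graph is thin. Otherwise some bond contains at least four of its edges, and four vertices alternate between the two sides. The sides then contain disjoint paths with interlaced ends on the outer face, which is impossible.
\end{rem}

\section{Inertia of Weighted Graphs with No $K_{2,3}$ Minor}

When a thin set is a spanning cycle, the matrix $M$ is a Laplacian and its kernel can be read off. Recall that $G$ has no $K_{2,3}$ minor if and only if each block is outerplanar or is $K_4$ (see \cite{GNRS,CMY}).

Fix a weighting of such a graph, and a block $B$ with $m\ge3$ vertices. If $B$ is outerplanar, let $v_1,\dots,v_m$ be its outer cycle. If $B=K_4$, label it so that $d(v_1,v_3)+d(v_2,v_4)$ is as large as possible. With indices modulo $m$, put
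\[
\alpha_{ij}=\tfrac12\bigl(d(v_i,v_j)+d(v_{i+1},v_{j+1})-d(v_i,v_{j+1})-d(v_{i+1},v_j)\bigr)\qquad(i\ne j).
\]
These are the known coefficients in the circular decomposition of a metric \cite{BD,CF}. Their matrix is also used in \cite{GK}. Let $\kappa(B)$ be the number of components of the graph on $\{1,\dots,m\}$ whose edges are the pairs with $\alpha_{ij}>0$.

\begin{thm}\label{exact}
If $G$ has no $K_{2,3}$ minor, then $q(G)=0$, and for every weighting the inertia of $D$ is
\[
(1,\ \nu,\ n-1-\nu),\qquad\text{where }\ \nu=\sum_{|B|\ge3}\bigl(\kappa(B)-1\bigr).
\]
\end{thm}

\begin{proof}
Take $B$ as above and put $x_i=\chi_{v_i}-\chi_{v_{i+1}}$. The matrix $[-\frac12Q(x_i,x_j)]$ has off-diagonal entries $-\alpha_{ij}$. Its row sums vanish because $\sum x_i=0$. If $B$ is outerplanar, the matrix is also diagonally dominant, by Theorem~\ref{thin} and Remark~\ref{outer}. These two facts force $\alpha_{ij}\ge0$. If $B=K_4$, then $\alpha_{ij}\geq0$ by the triangle inequality and the choice of labels.

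Every $x\in\Pi(B)$ equals $\sum y_ix_i$, with $y$ unique up to an additive constant, and
\begin{equation}\label{lap}
Q(x)=-2\sum_{i<j}\alpha_{ij}(y_i-y_j)^2 .
\end{equation}
Thus $Q\le0$ on $\Pi(B)$, with equality on a subspace of dimension $\kappa(B)-1$.

We check that this subspace lies in $\ker D$. Applying \eqref{lap} to $\chi_{v_1}-\chi_{v_h}$ gives $d(v_1,v_h)=\sum_{i<h\le j}\alpha_{ij}$ for $1\le h\le m+1$. Therefore
\[
(Dx)_{v_1}=\sum_h y_h\bigl(d(v_1,v_h)-d(v_1,v_{h+1})\bigr)=\sum_{i<j}\alpha_{ij}(y_j-y_i),
\]
which vanishes if $Q(x)=0$. Rotating the labels shows that $Dx$ vanishes on $B$, so $Dx=0$ by Lemma~\ref{blocks}.

For a block with two vertices, $Q$ is negative definite on $\Pi(B)$. Summing over blocks gives $q(G)=0$, $n_0(D)\ge\nu$ and $n_-(D)\ge n-1-\nu$. Since $n_+(D)\ge1$, both inequalities are equalities.
\end{proof}

Call two vertices of a weighted cycle \emph{antipodal} if they divide it into two arcs of equal length. The role of antipodal pairs was found in \cite{HLMT}.

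\begin{cor}\label{cactus}
Suppose every block of $G$ is an edge or a cycle, and let $a(C)$ be the number of antipodal pairs on the cycle $C$. Then $\nu=\sum_C\max(a(C)-1,0)$.
\end{cor}

\begin{proof}
View $C$ as a circle of length $L$, and let $I_\theta$ be the half circle $[\theta,\theta+L/2)$. The set of $\theta$ for which $I_\theta$ separates $u$ from $v$ has measure $2d(u,v)$. Hence, for $x\in\Pi(C)$,
\[
Q(x)=-\int_0^L f(\theta)^2\,d\theta,\qquad f(\theta)=\sum_{v\in I_\theta}x_v .
\]
As $f(\theta+L/2)=-f(\theta)$, the step function $f$ vanishes exactly when it has no jumps. This means that $x$ is supported on the antipodal pairs and is constant on each pair. Such vectors form a subspace of $\Pi(C)$ of dimension $\max(a(C)-1,0)$.
\end{proof}

\begin{rem}
This settles all weighted unicyclic graphs, for which Section~3 of \cite{CJMY} gives partial results with rational weights. The parity condition there should be tested after scaling the weights to coprime integers: the $4$-cycle with all weights $1/4$ has total length $1$, yet it is singular.
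\end{rem}

\section{Inertia using Contractions}

We now construct weightings with many positive eigenvalues. The first lemma strengthens the minor-monotonicity argument of \cite{CMY}. For a connected subgraph $H$, let $G/H$ be the simple graph obtained by identifying all vertices of $H$.

\begin{lmm}\label{super}
We have $q(G)\ge q(H)+q(G/H)$. In particular, $q(G)\ge q(G')$ for each connected minor $G'$ of $G$.
\end{lmm}

\begin{proof}
Choose optimal weightings of $H$ and $G/H$. Choose bases of corresponding positive definite subspaces, with Gram matrices $A_1$ and $A_2$. Multiply the weights of $H$ by $\varepsilon$. Give weight $1$ to the other edges with both ends in $H$, and give each remaining edge the weight of its image in $G/H$.

For small $\varepsilon$, distances between vertices of $H$ are exactly $\varepsilon$ times the original ones. Every distance in $G$ is within $O(\varepsilon)$ of the corresponding distance in $G/H$. Regard the second basis as lying in $\Pi(G)$ by choosing one vertex to represent $H$. The rows of $D$ indexed by $H$ differ by $O(\varepsilon)$, so $Dx=O(\varepsilon)$ for fixed $x\in\Pi(H)$. After we multiply the first basis by $\varepsilon^{-1/2}$, the combined Gram matrix is
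\[
\begin{bmatrix}A_1&O(\sqrt\varepsilon)\\O(\sqrt\varepsilon)&A_2+O(\varepsilon)\end{bmatrix},
\]
which is positive definite for small $\varepsilon$.
\end{proof}

\begin{defn}\label{obs}
For $t\ge3$, let $\mathcal O_t$ consist of the following six graphs:
\begin{itemize}
\item the complete bipartite graph $K_{2,t}$;
\item the \textbf{theta graph} $\Theta_t$, made of three internally disjoint paths with common ends and $t$ interior vertices each;
\item the \textbf{necklace} $N_t$, obtained from a $t$-cycle by replacing each edge with two paths of length two;
\item the disjoint union of $t$ copies of $K_{2,3}$;
\item the two \textbf{bouquets}, obtained from $t$ copies of $K_{2,3}$ by identifying one vertex from each copy. The identified vertices all have degree two, or all have degree three.
\end{itemize}
\end{defn}

\begin{lmm}\label{theta}
With unit weights, $n_+(D(\Theta_t))\ge\lceil t/2\rceil+1$. Hence $q(\Theta_t)\ge\lceil t/2\rceil$.
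\end{lmm}

\begin{proof}
Put $L=t+1$ and number each path $0,\dots,L$. Positions $i$ and $j$ are at distance $|i-j|$ on the same path, and $L-|L-i-j|$ on different paths. Take $y=(y_0,\dots,y_L)$ with $y_i=y_{L-i}$, and let $x$ be the sum of three copies of $y$, one on each path. Put $\sigma=\sum y_i$ and $Y_h=y_0+\dots+y_{h-1}$. By the symmetry of $y$,
\[
Q(x)=6L\sigma^2-3\sum_{i,j}y_iy_j|i-j|
=6L\sigma^2-6\sum_{h=1}^LY_h(\sigma-Y_h)
=\tfrac92L\sigma^2+6\sum_{h=1}^L\bigl(Y_h-\tfrac\sigma2\bigr)^2 .
\]
This is positive unless $y=0$. The symmetric vectors $y$ form a space of dimension $\lceil t/2\rceil+1$.
\end{proof}

\begin{rem}
For $k\ge2$ we get $p(\Theta_{2k-1})>k$. This graph has cycle rank two, so it has no $K_{2,3,3}$ minor. Thus Conjecture~4.3 of \cite{CMY} fails for every $k\ge2$.
\end{rem}

The next proof places several vectors at well separated scales. Each is a version of the witness used for theta graphs in \cite{CHLT}.

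\begin{lmm}\label{bip}
We have $q(K_{2,t})\ge\lfloor t/3\rfloor$.
\end{lmm}

\begin{proof}
We may assume $t=3k$. Call the two hubs $a$ and $b$, and give every two-edge $a$--$b$ path length $1$. For $j=1,\dots,k$, put one middle vertex at distance $\varepsilon^j$ from $a$ and two at distance $\varepsilon^j$ from $b$, where $\varepsilon<1/2$.

For a middle vertex $u$ with nearer hub $h$, let $\delta_u=d(u,h)$ and $f_u=\chi_u-\chi_h$. Then $Q(f_u)=-2\delta_u$, and $Q(f_u,f_v)=0$ for distinct $u,v$ near the same hub. If $u,v$ are near different hubs, then $d(u,v)=1-|\delta_u-\delta_v|$, so $Q(f_u,f_v)=2\min(\delta_u,\delta_v)$.

Let $x_j$ be $\varepsilon^{-j/2}$ times the sum of the three vectors $f_u$ with $\delta_u=\varepsilon^j$. Then $Q(x_j)=-6+8=2$, while $Q(x_i,x_j)=8\varepsilon^{|i-j|/2}$ for $i\ne j$. This Gram matrix is positive definite for small $\varepsilon$.
\end{proof}

\begin{lmm}\label{neck}
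We have $q(N_t)\ge\lfloor t/2\rfloor$.
\end{lmm}

\begin{proof}
The graph $N_3$ has a $K_{2,3}$ minor, and $N_{t+1}$ has an $N_t$ minor. So we may assume $t=2k\ge4$. Use unit weights. Place the vertices $c_i$ of the original cycle at positions $2i$ on a circle of length $4k$. Place the two vertices $u_i,u_i'$ between $c_i$ and $c_{i+1}$ at position $2i+1$. Then $D=D^\circ+2E$, where $D^\circ$ records distance on the circle and $E$ is the adjacency matrix of the matching $\{u_iu_i'\}$. For $0\le i<k$ put
\[
x_i=\chi_{u_i}+\chi_{u_i'}+\chi_{u_{i+k}}+\chi_{u'_{i+k}}-2\chi_{c_0}-2\chi_{c_k}.
\]
The distances from any point of the circle to two opposite points sum to $2k$, so $D^\circ x_i=0$. The Gram matrix of the $x_i$ is therefore $8I$.
\end{proof}

\begin{thm}\label{lower}
If $G$ has a minor in $\mathcal O_t$, then $q(G)\ge\lfloor t/3\rfloor$.
\end{thm}

\begin{proof}
The preceding lemmas handle the first three graphs and show that $q(K_{2,3})\ge1$. A bouquet has $q\ge t$ by Lemma~\ref{blocks}. If $G$ has $t$ disjoint connected subgraphs with $K_{2,3}$ minors, contract them one at a time and apply Lemma~\ref{super}.
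\end{proof}

\section{Inertia of Graphs with Large Blocks}

Here we show that every $2$-connected graph on at least four vertices has a weighting for which a fixed proportion of the eigenvalues are nonnegative. An \emph{ear} of a subgraph $H$ is a path with two distinct ends in $H$ and a nonempty interior disjoint from $H$. Its \emph{size} is its number of interior vertices. We treat one large ear, then many small ears, and then combine the two cases.

\begin{lmm}\label{longear}
If $P$ is an ear of size $m\ge4$ of a connected graph $H$, then $r(H\cup P)\ge r(H)+\lfloor m/2\rfloor-1$.
\end{lmm}

\begin{proof}
Weight $H$ optimally. Let $a,b$ be the ends of $P$ and put $\delta=d(a,b)$. Give $P$ length $3\delta$, so that distances in $H$ do not change. With $k=\lfloor m/2\rfloor$, choose distinct $\lambda_1,\dots,\lambda_k\in(0,\delta)$. Place interior vertices $u_i$ and $u_i'$ at positions $\lambda_i$ and $\lambda_i+2\delta$ along $P$, measured from $a$. If $m$ is odd, place the remaining vertex at $3\delta/2$.

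Distances on $P$ are those of a circle of length $4\delta$, so $d(z,u_i)+d(z,u_i')=2\delta$ for $z\in P$. For $z\in H$ we have $d(z,u_i)=d(z,a)+\lambda_i$ and $d(z,u_i')=d(z,b)+\delta-\lambda_i$. In both cases the sum does not depend on $i$. Hence the $k-1$ vectors $\chi_{u_i}+\chi_{u_i'}-\chi_{u_1}-\chi_{u_1'}$, $i\geq2$, lie in $\ker D$. They are independent and supported off $H$, so we may adjoin them to any subspace of $\Pi(H)$ on which $Q\ge0$.
\end{proof}

\begin{lmm}\label{manyears}
If a connected subgraph $H$ of $G$ has $h$ vertices and has $k$ ears with disjoint interiors, then $k\le3q(G)+2(h-1)$.
\end{lmm}

\begin{proof}
We induct on $h$. If $h=1$ there are no ears. Otherwise take an edge $ab$ of $H$. Let $J$ be the union of this edge and those $k'$ of the ears whose ends are $a$ and $b$. Lemmas~\ref{super} and \ref{bip} give $k'\le3q(J)+2$. In $G/J$ the other $k-k'$ paths are ears of $H/ab$, so $k-k'\le3q(G/J)+2(h-2)$. Add these inequalities and apply Lemma~\ref{super}.
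\end{proof}

This brings us to the first main result.

\begin{thm}\label{strong}
For every connected graph $G$, with $b(G)=\sum_B\max(|B|-3,0)$,
\[
\frac{b(G)}{1362}\le s(G)\le b(G).
\]
In particular, $G$ is universally strongly unipositive if and only if every block is an edge or a triangle.
\end{thm}

\begin{proof}
\emph{Upper bound.} For distinct vertices $u,v,w$, the matrix of $-\frac12Q$ on $\chi_u-\chi_v$ and $\chi_w-\chi_v$ is
\[
\begin{bmatrix}d(u,v)&\gamma\\ \gamma&d(w,v)\end{bmatrix},\qquad
\gamma=\tfrac12\bigl(d(u,v)+d(w,v)-d(u,w)\bigr).
\]
Here $\gamma$ is nonnegative and at most each diagonal entry. It cannot equal both, because $d(u,w)>0$. So $Q$ is negative definite on $\Pi(\{u,v,w\})$; this is the determinant computation of \cite{CJMY}. It follows that $r(B)\le\max(|B|-3,0)$ for each block. Now apply Lemma~\ref{blocks} and \eqref{compare}.

\emph{Lower bound.} Let $B$ be a block with $|B|\ge4$, and write $r=r(B)$. Let $H_0$ be a cycle of length at least four in $B$. As long as $H_{i-1}$ does not span $B$, add an ear $P_i$ of largest possible size to obtain $H_i$. Each $H_i$ is $2$-connected.

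For $i<j$, Menger's theorem gives two disjoint paths in $H_{j-1}$ from the ends of $P_j$ to $H_{i-1}$. They extend $P_j$ to an ear of $H_{i-1}$. So $P_j$ is no larger than $P_i$, and it is strictly smaller unless both its ends are in $H_{i-1}$. Let $G_m$ be the union of $H_0$ and the chosen ears of size at least $m$, and let $n_m$ be its order. We have shown that the chosen ears of size exactly $m$ are all ears of $G_{m+1}$.

By Corollary~\ref{cactus}, $r(H_0)\ge\lfloor|H_0|/2\rfloor-1$. Since $\lfloor m/2\rfloor-1\ge m/5$ for $m\ge4$, Lemma~\ref{longear} gives $r(G_4)\ge n_4/5$. Making all other edges of $B$ very long preserves distances in $G_4$, so $n_4\le5r$. By Lemma~\ref{manyears},
\[
n_m\le n_{m+1}+m(3r+2n_{m+1})\qquad(m=3,2,1).
\]
Thus $n_3\le44r$, $n_2\le226r$ and $|B|=n_1\le681r$. Summing over blocks gives $r(G)\ge b(G)/681$.

If $b(G)\geq1$, give some cycle two antipodal pairs and make all other edges very long. The principal submatrix of that cycle has a positive and a zero eigenvalue, so $s(G)\ge1$. Hence $s(G)\ge\max(1,r(G)-1)\ge r(G)/2$.
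\end{proof}

\begin{rem}
By Corollary~\ref{cactus}, the upper bound is attained whenever every block is an edge, a triangle or a $4$-cycle.
\end{rem}

\section{Inertia of Graphs with Excluded Minors}

It remains to prove a converse to Theorem~\ref{lower}. We show that a $2$-connected graph with no minor in $\mathcal O_t$ has a thin set with few components. After discarding edges that do not affect the bonds, we delete a few vertices to destroy the long cycles, and a few more to leave only paths. The middle parts of these paths form the thin set. The resulting picture resembles Ding's description of $K_{2,t}$-minor-free graphs by fans and strips \cite{Di}, which we do not use. We need two published results.

\begin{thm}[\cite{BLTT}]
A graph with no $K_{2,t}$ minor has treewidth at most $2t-2$.
\end{thm}

\begin{thm}[{\cite[Section 8]{RS}}]
In a graph of treewidth less than $w$, if a family of nonempty connected subgraphs has no $k+1$ disjoint members, then some set of at most $wk$ vertices meets every member.
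\end{thm}

Fix $t\ge3$. Call a number, or the size of a set, \emph{small} if it is at most $t^C$ for an absolute constant $C$. In a graph $G$ with no $K_{2,t}$ minor, the following hold.
\begin{itemize}
\item[(H)] If a family of connected vertex sets has only a small number of pairwise disjoint members, then a small set meets all its members.
\item[(N)] If $X$ is small, then only a small number of pairwise disjoint connected subsets of $G-X$ can each have two neighbors in $X$. In particular, if $G$ is $2$-connected, then $G-X$ has a small number of components.
\end{itemize}
Property (H) combines the two theorems above. Property (N) holds because each pair in $X$ is adjacent to fewer than $t$ of the sets. We also use the fact that a graph has a $K_{2,3}$ minor exactly when it contains a subdivision of $K_{2,3}$.

\begin{defn}
A graph $G$ is \textbf{reduced} if it is $2$-connected and $G-u-v$ is connected for every edge $uv$. A cycle is \textbf{long} if it has at least four vertices. An ear of a cycle is \textbf{crossing} if its ends are not consecutive on the cycle.
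\end{defn}

A cycle together with a crossing ear is a subdivision of $K_{2,3}$. In a connected graph, if a long cycle $C$ has no crossing ear, then the neighborhood of each component left by deleting $C$ is one vertex or two consecutive vertices of $C$. It follows that in a reduced graph every long cycle that is not spanning has a crossing ear.

\begin{lmm}\label{reduce}
Every $2$-connected graph $G$ has a reduced spanning subgraph whose thin sets are thin in $G$.
\end{lmm}

\begin{proof}
Suppose $uv$ is an edge and $G-u-v$ is disconnected. Each of its components contains the interior of a $u$--$v$ path, so $G-uv$ is still $2$-connected. Consider a partition of $V(G)$ into connected sets $A$ and $A'$ with $u,v\in A$. The set $A'$ lies in one component of $G-u-v$. Another component then supplies a $u$--$v$ path inside $A$, so $A$ stays connected in $G-uv$. Thus the same partitions define bonds in $G$ and in $G-uv$. Delete $uv$ and repeat.
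\end{proof}

\begin{lmm}\label{cycles}
If $G$ is reduced and has no minor in $\mathcal O_t$, then every family of disjoint long cycles in $G$ is small.
\end{lmm}

\begin{proof}
By (H), a small set $X_0$ meets every subdivision of $K_{2,3}$. At most $|X_0|$ of the cycles meet $X_0$, and $G-X_0$ has a small number of components by (N). So it suffices to consider disjoint long cycles $C_0,C_1,\dots,C_N$ in one component $H$ of $G-X_0$.

For $i\ge1$, let $R_i$ be the vertex set of the component of $H-C_i$ that contains $C_0$. Let $S_i$ be the neighborhood of $R_i$ in $H$. Since $H$ has no $K_{2,3}$ minor, $S_i$ is one vertex or two consecutive vertices of $C_i$. Define a strict partial order by
\[
i\prec j\iff R_i\cup V(C_i)\subseteq R_j .
\]
If $i\ne j$ and $C_j$ is not contained in $R_i$, then the connected set $R_i\cup V(C_i)$ avoids $C_j$, and so $i\prec j$. By Dilworth's theorem it is enough to show that antichains and chains are small.

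\medskip\noindent\emph{Step 1: antichains.}
The set $W_i=V(H)\setminus R_i$ is connected and contains $C_i$. If $i$ and $j$ are incomparable, then $W_i$ avoids $C_j$ and meets $R_j$. Hence $W_i\subseteq R_j$. So the sets $W_i$ of an antichain are disjoint.

For each $i$ in the antichain choose a component $U_i$ of $H[W_i]-S_i$. Its neighborhood in $H$ is a nonempty subset of the clique $S_i$. Therefore $H-\bigcup U_i$ is connected and is adjacent to every $U_i$. As $G-S_i$ is connected, each $U_i$ also has a neighbor in $X_0$. If $t$ of them had the same neighbor in $X_0$, we would have a $K_{2,t}$ minor. The antichain thus has at most $t|X_0|$ members.

\medskip\noindent\emph{Step 2: slicing along a chain.}
Relabel a chain as $1\prec2\prec\dots\prec m$, and put $R_{m+1}=V(H)$. The \emph{slices} $Z_0=R_1$ and $Z_i=R_{i+1}\setminus R_i$, $1\le i\le m$, partition $V(H)$. For $i\geq1$ the slice $Z_i$ contains $C_i$. It is connected, since a path in $R_{i+1}$ from $Z_i$ to $C_0$ meets $C_i$ before it enters $R_i$. As $S_i\subseteq Z_i$, edges between different slices join consecutive ones. As $H$ is connected, any two consecutive slices are adjacent.

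For each $i\ge1$, fix a crossing ear of $C_i$ in $G$. It is not contained in $H$, so it leaves $Z_i$. Follow it from each end up to the first vertex outside $Z_i$. Call these two paths the \emph{legs} of $C_i$, and call their last vertices the \emph{exits}. Each exit lies in $X_0$ or in an adjacent slice. Joining the exits gives a new crossing ear, so:
\begin{itemize}
\item[($*$)] If a connected set $Y$ avoids $Z_i$ and contains both exits of $C_i$, then $G[Z_i\cup Y]$ contains a subdivision of $K_{2,3}$.
\end{itemize}

\medskip\noindent\emph{Step 3: few slices are adjacent to $X_0$.}
By (N), a small number of slices have two neighbors in $X_0$. Suppose $i<j<k$ and the slices $Z_i,Z_j,Z_k$ all have $x$ as their only neighbor in $X_0$. Apply ($*$) to $C_j$, with
\[
Y=\{x\}\cup Z_i\cup\dots\cup Z_{j-1}\cup Z_{j+1}\cup\dots\cup Z_k .
\]
We get a subdivision of $K_{2,3}$ within $\{x\}\cup Z_i\cup\dots\cup Z_k$, and it must use $x$. If there were $6t$ such slices for one $x$, consecutive triples would give $2t$ subdivisions that pairwise meet only in $x$. The degree of $x$ would be the same in $t$ of them, giving a bouquet minor. So the number of slices adjacent to $X_0$ is small.

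\medskip\noindent\emph{Step 4: the other slices form short runs.}
Suppose that none of $Z_a,\dots,Z_b$ is adjacent to $X_0$, where $a\ge1$ and $b=a+2t-2<m$. For $a\le i\le b$, the exits of $C_i$ cannot lie in the same slice, by ($*$). So one is in $Z_{i-1}$ and the other is in $Z_{i+1}$.

Put $Z^+=Z_{b+1}\cup\dots\cup Z_m$. The neighborhood in $G$ of $(Z_a\cup\dots\cup Z_b)\setminus S_a$ lies in $S_a\cup Z^+$. Hence a shortest path from $R_a$ to $Z^+$ in the connected graph $G-S_a$ avoids $Z_a,\dots,Z_b$. Let $Y$ be the union of this path, $R_a$ and $Z^+$.

The $t$ disjoint connected sets $Y,Z_{a+1},Z_{a+3},\dots,Z_{b-1}$ now alternate cyclically with the $t$ cycles $C_a,C_{a+2},\dots,C_b$. Contract each of these sets together with the two legs that end in it. The legs of a cycle start at nonconsecutive vertices, so both arcs between them have interior vertices. We obtain an $N_t$ minor, a contradiction.

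Steps 3 and 4 together show that $m$ is small.
\end{proof}

\begin{lmm}\label{paths}
If $G$ is reduced and has no minor in $\mathcal O_t$, then there is a small set $X$ such that every component of $G-X$ is a path.
\end{lmm}

\begin{proof}
By Lemma~\ref{cycles} and (H), a small set $X_1$ meets every long cycle. By (N), $G-X_1$ has a small number of components. Put $X_1$ and all components with at most three vertices into $X$.

Let $H$ be another component. Its blocks are edges and triangles. Its cut vertices therefore form a nonempty connected set adjacent to every other vertex of $H$. The neighbors in $H$ of a non-cut vertex form a clique of size at most two. Since $G$ is reduced, such a vertex has a neighbor in $X_1$. As there is no $K_{2,t}$ minor, $H$ has at most $t|X_1|$ non-cut vertices.

These vertices are the leaves of the tree that records incidences between the vertices and the blocks of $H$. That tree therefore has a small number of nodes of degree at least three. In other words, $H$ has a small number of triangles, and a small number of vertices in three or more blocks. Add these vertices and the vertices of the triangles to $X$. What remains of $H$ is a forest of maximum degree at most two.
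\end{proof}

\begin{lmm}\label{findthin}
If $G$ is $2$-connected and has no minor in $\mathcal O_t$, then $G$ has a thin set $F$ with $c(F)$ small.
\end{lmm}

\begin{proof}
By Lemma~\ref{reduce} we may assume that $G$ is reduced. Take $X$ from Lemma~\ref{paths}. By (N) and (H), a small set $X'$ meets every connected subset of $G-X$ with two neighbors in $X$. The components of $G-X-X'$ are paths, and their number is small by (N). Each has at most one neighbor in $X$. Let $F$ consist of the edges of these paths, except for the first $t+1$ and the last $t+1$ edges of each. Then $c(F)$ is small.

Suppose a bond contains three edges $e_1,e_2,e_3$ of $F$. On each side of the bond take a spanning tree, and join the three ends on that side to their median in the tree. This gives three internally disjoint paths $T_1,T_2,T_3$ with common ends and with $e_i\in T_i$. Let $T$ be their union. As $G$ has no $\Theta_t$ minor, we may assume that $T_1$ has at most $t$ edges.

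Let $P$ be the component of $G-X-X'$ containing $e_1$. Let $P'$ be the maximal common subpath of $T_1$ and $P$ containing $e_1$, and call its ends $y$ and $y'$. Since $P'$ has at most $t$ edges, $y$ and $y'$ are interior vertices of $P$. Apart from its two neighbors on $P$, each can be adjacent only to the unique neighbor $z$ of $P$ in $X$.

If $y$ is interior to $T_1$, then by maximality $T_1$ continues along an edge outside $P$. If $y$ is an end of $T_1$, then it has degree three in $T$. In either case $z$ exists and $yz$ is an edge of $T$. The same holds for $y'z$. So $P'$, $yz$ and $y'z$ form a cycle in $T$, which must equal $T_1\cup T_j$ for $j=2$ or $j=3$. But then every edge of $T_j$ is incident with $z\in X$, contradicting $e_j\in F$. Hence $F$ is thin.
\end{proof}

We can now pass from blocks to arbitrary graphs and state the second main result. Put
\[
\beta(G)=1+\sum_{|B|\ge5}\ \min\{c(F)-1: F\text{ is thin in }B\},
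\]
where $c(F)$ is computed within the block $B$. This parameter does not involve weights.

\begin{thm}\label{weak}
There is an absolute constant $C$ such that, for every connected graph $G$ and every $t\ge3$:
\begin{enumerate}
\item if $G$ has a minor in $\mathcal O_t$, then $p(G)\ge\lfloor t/3\rfloor$;
\item if $G$ has no minor in $\mathcal O_t$, then $p(G)\le\beta(G)\le t^C$.
\end{enumerate}
Consequently $p(G)\le\beta(G)\le(3p(G)+3)^C$ for every $G$. Moreover, $p$ is bounded on a class of connected graphs if and only if, for some $t$, no graph in the class has a minor in $\mathcal O_t$.
\end{thm}

\begin{proof}
The first part follows from Theorem~\ref{lower} and \eqref{compare}. For the second, Theorem~\ref{exact} gives $q(B)=0$ when $|B|\le4$, and Theorem~\ref{thin} bounds $q(B)$ for the other blocks. So $p(G)\le1+\sum_Bq(B)\le\beta(G)$.

A block with at least five vertices and no $K_{2,3}$ minor is outerplanar, so it contributes $0$ to $\beta(G)$ by Remark~\ref{outer}. Every other block in the sum contributes a small amount by Lemma~\ref{findthin}. To count these other blocks, choose a subdivision of $K_{2,3}$ in each. No $t$ of the subdivisions are disjoint, so by (H) a small set meets them all. Those containing a given vertex pairwise meet only in that vertex. There are fewer than $2t$ of them, because $G$ has no bouquet minor. Hence the number of these blocks is small, and so is $\beta(G)$.

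By the first part, a graph with $p(G)\le k$ has no minor in $\mathcal O_{3k+3}$. The final two assertions follow.
\end{proof}

\begin{rem}
Theorem~\ref{strong} is sharp up to a constant factor, whereas Theorem~\ref{weak} leaves a polynomial gap. We do not know whether $\beta(G)=O(p(G))$.
\end{rem}

\end{document}
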